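# Computing the nadir point of multiobjective discrete optimization problems with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract** The nadir point of a problem with $p$ objectives consists of only $p$ numbers, yet the algorithms with the best known bounds store long lists of points or rectangles. We determine how much of this storage is needed. Let $p\ge3$ be fixed, let the objective values lie in $\{0,\dots,M-1\}$, let $N$ be the number of nondominated points, and put $r=\lfloor (p-1)/2\rfloor$. For every $s\ge1$, we give a randomized algorithm that always finds the nadir point, uses $O(s)$ words of $\log_2M$ bits, and solves $O(N+N^r/s^{r-1})$ single-objective models in expectation. A deterministic version uses a constant number of words and $O(N^r)$ ε-constraint models. If $M\ge N^{1+\delta}$ for a fixed $\delta>0$, these bounds are optimal in the worst case, up to constant factors, among algorithms that access the feasible set only through a solver. The lower bound allows models with arbitrary objectives and constraints.

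**Keywords** Nadir point · Multiobjective discrete optimization · Time–space trade-off

## 1 Introduction

A problem with conflicting objectives usually has many nondominated outcomes. Their range is described by the ideal point and the nadir point, which collect the best and the worst value of each objective over the efficient set. The ideal point is found by optimizing each objective separately. With three or more objectives the nadir point is much harder to obtain, and its payoff table estimate can be far off [11].

Exact methods for multiobjective discrete optimization (MODO) solve a sequence of single-objective models. Ehrgott and Tenfelde-Podehl [9] reduce the computation of the nadir point to problems with $p-1$ objectives. Kirlik and Sayın [14] search a $(p-2)$-dimensional space with ε-constraint models. They keep a list of rectangles whose length is bounded by $(N+1)^{p-2}$, where $N$ is the number of nondominated points. Jorge's algorithm [12] solves only $O(N)$ models, but retains every point that it finds as a disjunctive cut of the type used by Sylva and Crema [21]. On the largest five-objective knapsack instances in [14], the two methods solve on average 12,648.9 and 164.4 models, respectively. Other exact methods are given in [4, 16, 22].

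The best general bound for ε-constraint methods comes from local upper bounds. Dächert and Klamroth [7] enumerate the nondominated set of a three-objective problem with linearly many models, and Klamroth, Lacour and Vanderpooten [15] treat any number of objectives. Combined with [9], their method finds the nadir point with $O(N^r)$ models, where $r=\lfloor(p-1)/2\rfloor$. Its list can also have length of order $N^r$. The recursive method of [18] needs no list of rectangles, but its bound for $p-1$ objectives is of order $N^{p-2}$.

When the whole nondominated set is wanted, storing it is part of the task. For the nadir point, all these lists are discarded at the end. This raises a question that, to our knowledge, has not been studied: how many models are needed if the algorithm can remember only $s$ numbers? For fixed $p$, integer objectives with a range of at least $N^{1+\delta}$, and $s$ above a constant, we show that the worst-case expected number of models of an optimal solver-based algorithm is

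$$\Theta\left(N+\frac{N^r}{s^{r-1}}\right).$$

Thus the bound $O(N^r)$ can be attained with no list at all. For $p\le4$, additional memory saves at most a constant factor. For $p=5,6$ and $s\le N$, the product of memory and number of models is of order $N^2$. For every $p\ge5$, a linear number of models, as in Jorge's algorithm, requires linear memory.

Several tools are borrowed. Our pivot is Scarf's replacement step [20], which corresponds to the neighborhood relation of [8]. The traversal is the reverse search of Avis and Fukuda [1]. Bayer and Taylor [2] apply reverse search to the analogous structure of an explicitly stored monomial ideal, and Prinz and Ruzika [19] arrange ε-constraint models in a tree for parallel computation. The sampling analysis follows Clarkson and Shor [6], with limited independence as in Mulmuley [17]. The lower bound divides a computation into short stretches, as in [5, 10]. What we add is a way to traverse a random sample of nondominated points that is never stored, and a proof that no choice of models uses memory better.

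Section 2 defines the problem and the cost measures, and Sect. 3 gives the theoretical basis. The algorithms are presented in Sect. 4 and the lower bound in Sect. 5. Section 6 concludes.

## 2 Notation and definitions

We consider

$$(\mathbf{MODO})\qquad \min\ f(x)=[f_1(x),\dots,f_p(x)]\quad\text{s.t. } x\in\mathcal X,$$

where $p\ge3$ and $\emptyset\ne\mathcal X\subseteq\mathbb Z^n$. Every $f_j$ takes values in $\{0,\dots,M-1\}$ on $\mathcal X$, for a known integer $M\ge2$. For vectors, $y\le z$ and $y<z$ mean that the inequality holds in every coordinate, and $y\vee z$ is the componentwise maximum. We put $d=p-1$ and $r=\lfloor d/2\rfloor$. Constants in $O(\cdot)$ depend only on $p$, except in $O(p^2)$ and $O(p\log M)$, where they are absolute.

**Definition 1** A solution $x\in\mathcal X$ is *efficient*, and $f(x)$ is *nondominated*, if no $x'\in\mathcal X$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. The $k$th component $y^{nad}_k$ of the *nadir point* is the largest value of $f_k$ over the efficient solutions.

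The number of nondominated points is denoted by $N$. We describe the computation of $y_p^{nad}$; the other components follow by renumbering the objectives.

**Definition 2** A *model* consists of a set $F\subseteq\mathbb Z^n$ and a function $\phi:F\to\mathbb R$. The *solver* either reports that $\mathcal X\cap F$ is empty, or returns $f(x)$ for some minimizer $x$ of $\phi$ over $\mathcal X\cap F$.

Formulations with auxiliary variables are covered by minimizing those variables out. The problem data and the solver's workspace do not count as memory. The solver keeps nothing between calls, so any cut that is carried over must be stored by the algorithm.

**Definition 3** An *algorithm with $s$ words* has at most $M^s$ states and learns about $\mathcal X$ only from the solver. At step $i$, it either stops with an output or chooses a model. This decision is a function of its state, of $i$, and of a random seed $\omega$. The next state is a function of the same data and the solver's answer.

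Free access to $i$ and $\omega$ only strengthens the lower bound. Our algorithms use no step counter, and their random bits and workspace are included in their memory bounds.

## 3 Theoretical background

We first remove ties. For $j=1,\dots,d$, define

$$g_j(x)=M^df_j(x)+\sum_{i=1}^dM^{i-1}f_i(x).$$

These functions take values in $\{0,\dots,K-1\}$, where $K=M^p$, and they are linear if $f$ is. The sum is less than $M^d$ and determines $f_1(x),\dots,f_d(x)$. Hence $g(x)\le g(x')$ holds exactly when $f_j(x)\le f_j(x')$ for all $j\le d$. Moreover,

$$\text{distinct points of } g(\mathcal X)\text{ differ in every coordinate.}\tag{1}$$

Let $P$ be the set of minimal points of $g(\mathcal X)$. For $y\in P$, put $\operatorname{val}(y)=\min\{f_p(x):x\in\mathcal X,\ g(x)=y\}$. The next lemma is the reduction of [9] in the form that we need.

**Lemma 1** *We have $|P|\le N$ and $y_p^{nad}=\max_{y\in P}\operatorname{val}(y)$.*

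*Proof* A solution attaining $\operatorname{val}(y)$ is efficient, since a dominating solution would have the same image under $g$ and a smaller value of $f_p$. This gives $|P|\le N$ and $\operatorname{val}(y)\le y_p^{nad}$. Conversely, let $x$ be efficient and choose $y\in P$ with $y\le g(x)$. If $\operatorname{val}(y)<f_p(x)$, a solution attaining $\operatorname{val}(y)$ would dominate $x$. □

All our models have the following form. Let $l\in\{1,\dots,d\}$ and $W\subseteq P$, and let $a,b\in\{0,\dots,K\}^d$ with $a_l=0$ and $b_l=K$.

$$\begin{aligned}\mathbf{E}_l(a,b,W)\qquad\min\ \ & Mg_l(x)+f_p(x)\\ \text{s.t.}\ \ & g(x)<b,\\ & z\not\le g(x)\vee a\qquad z\in W,\\ & x\in\mathcal X.\end{aligned}$$

The constraint for $z$ is a disjunctive cut. It requires $g_j(x)<z_j$ for at least one $j$ with $a_j<z_j$. For $W=\emptyset$, the model is an ε-constraint model with $p-2$ bounds.

**Lemma 2** *Let $x$ be optimal for $\mathbf E_l(a,b,W)$ and let $y=g(x)$. Then $y$ has the least $l$th coordinate among the points of $g(\mathcal X)$ that satisfy the constraints. Moreover, $y\in P$ and $f_p(x)=\operatorname{val}(y)$.*

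*Proof* Since $0\le f_p<M$, the model minimizes first $g_l$ and then $f_p$. Another point $y'\le y$ of $g(\mathcal X)$ would also satisfy the constraints, and would have $y'_l<y_l$ by (1). □

It therefore suffices to make the solver return every point of $P$ at least once, and to remember the largest value of $f_p$ seen.

Let $u\in\{0,\dots,K\}^d$ and put $B(u)=\{z\in P:z<u\}$. A point $z\in P$ *defines* $u_j$ if $z_j=u_j$ and $z_i<u_i$ for all $i\ne j$. By (1), there is at most one such point for each $j$. We call $u$ a *candidate* if every coordinate $u_j<K$ has a defining point, and we write $D(u)$ for the set of these points. Note that $|D(u)|\le d$ and $D(u)\cap B(u)=\emptyset$.

For $R\subseteq P$, a candidate $u$ is a *corner* of $R$ if

$$D(u)\subseteq R\quad\text{and}\quad B(u)\cap R=\emptyset.$$

Equivalently, the corners are the maximal vectors $u\in\{0,\dots,K\}^d$ with $B(u)\cap R=\emptyset$, because a coordinate below $K$ cannot be raised exactly when a point of $R$ defines it. They are the local upper bounds of [15]. We denote their set by $U(R)$ and use the known bound

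$$|U(R)|=O\big((1+|R|)^{\lfloor d/2\rfloor}\big),\tag{2}$$

which holds for every finite set of mutually nondominated points in fixed dimension $d\ge2$; see [3, 13] and [15, Sect. 5.1].

**Lemma 3** *For every $R\subseteq P$ and $y\in P$, some $u\in U(R)$ satisfies $y\in B(u)\cup D(u)$.*

*Proof* Let $v=(y_1,y_2+1,\dots,y_d+1)$. Since $y$ is minimal, $B(v)=\emptyset$, so $v\le u$ for some corner $u$. If $u_1>y_1$, then $y\in B(u)$. Otherwise $y$ defines $u_1$. □

We now describe how to move between corners. Let $u\in U(R)$, and let $z^i$ define $u_i$ whenever $u_i<K$. Take an index $j$ such that $u_i<K$ for some $i\ne j$. Among these indices $i$, let $l=l(u,j)$ be the one with the largest $z^i_j$. The *pivot at $j$* produces the vector $u'$ given by $u'_j=z^l_j$, by $u'_i=u_i$ for $i\ne j,l$, and by

$$u'_l=\min\{y_l:\ y\in R,\ y_i<u'_i\text{ for all }i\ne l\},\qquad\min\emptyset=K.\tag{3}$$

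Evaluating a minimum of this form, together with its minimizer, is called a *column search*. The rest of a pivot uses only the defining points of $u$.

**Lemma 4** *The vector $u'$ is a corner of $R$, and $u'_j<u_j$. Its defining points are $z^l$ for coordinate $j$, the minimizer in (3), if any, for coordinate $l$, and $z^i$ for every other coordinate with $u_i<K$. Furthermore, $l(u',l)=j$, and the pivot at $l$ takes $u'$ back to $u$.*

*Proof* Since $z^l$ defines $u_l$, we have $u'_j<u_j$. A point $y$ admitted in (3) thus has $y_i<u_i$ for all $i\ne l$, and so $y_l\ge u_l$. Equality would give $y=z^l$, which violates $y_j<u'_j$. As $u_l<K$, we obtain $u'_l>u_l$.

By (3), $B(u')\cap R=\emptyset$, and the minimizer, if any, defines $u'_l$. The point $z^l$ defines $u'_j$ because $z^l_l=u_l<u'_l$. For $i\ne j,l$ with $u_i<K$, the point $z^i$ defines $u'_i$ because $z^i_j<z^l_j$ and $z^i_l<u_l$. Hence $u'$ is a corner.

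Among the defining points of the coordinates of $u'$ other than $l$, the point $z^l$ has the largest $l$th coordinate. So $l(u',l)=j$, and the pivot at $l$ restores the value $u_l$. It then sets coordinate $j$ to $\min\{y_j:y\in R,\ y_i<u_i\text{ for all }i\ne j\}$. This equals $u_j$ because $u$ is a corner. □

## 4 Finding the nadir point with limited memory

Exactly one corner of $R$ has $u_2=\dots=u_d=K$, namely $(\min_{y\in R}y_1,K,\dots,K)$. We call it the *root*. The following Corner Traversal Algorithm (CTA) starts there. It accesses $R$ only through column searches, whose implementation is specified afterwards. Throughout, it records the largest value of $f_p$ returned by the solver.

**Algorithm CTA**

**Input:** A MODO problem and a column search procedure for a set $R\subseteq P$.

**Output:** The nadir value $y_p^{nad}$.

**Step-0** Find the root $u$ by a column search. Set $j=1$.

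**Step-1** If there is no $i>j$ for which $l(u,i)$ is defined and equal to 1, go to Step-2. Otherwise pivot at the smallest such $i$, set $j=1$, and repeat Step-1.

**Step-2** If $u$ is the root, return the recorded value and stop. Otherwise set $j=l(u,1)$, pivot at 1, and go to Step-1.

Each pivot overwrites $u$ and its defining points. Previous corners are not stored.

**Lemma 5** *CTA arrives at every corner of $R$ at least once and at most $d$ times. It performs one column search per arrival, and $2|U(R)|-1$ in total.*

*Proof* The pivot at 1 is defined for every corner except the root; call its result the parent. It decreases the first coordinate, so the parent relation forms a tree on $U(R)$. By Lemma 4, the children of $u$ correspond bijectively to the indices $i\ge2$ with $l(u,i)=1$, and the child $u'$ belonging to $i$ has $l(u',1)=i$. Thus Step-2 recovers the index of the child being left, and Step-1 enters the next child. CTA is therefore a depth-first traversal, which crosses each edge twice. Each corner has at most $d-1$ children. □

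### 4.1 Constant memory

**Theorem 1** *For every $p\ge3$, CTA with $R=P$ finds $y_p^{nad}$ deterministically with exactly $2|U(P)|-1$ ε-constraint models. It stores $O(p^2)$ integers of $O(p\log M)$ bits. For fixed $p$, this amounts to $O(N^r)$ models and $O(1)$ words.*

*Proof* By Lemma 2, a column search for $R=P$ is a single model with $W=\emptyset$. Every corner has $B(u)=\emptyset$, so by Lemma 3 every point of $P$ is a defining point of some corner. By Lemmas 4 and 5, each such point is returned by the solver. Lemma 1 gives correctness, and Lemma 5 and (2) give the count. The algorithm holds only $O(d)$ points and a few further integers. □

The list-based method of [15, Sect. 2.5] solves $|U(P)|+|P|$ models when applied to $g$. On every instance, CTA solves fewer than twice as many.

**Example** To illustrate the traversal, let $d=3$ and take the two points $(2,6,5)$ and $(4,3,1)$. From the root $(2,K,K)$, two pivots at 2 lead to $(4,6,K)$ and $(K,3,K)$. Two pivots at 1 return to the root with $j=2$. Two pivots at 3 then lead to $(4,K,5)$ and $(K,K,1)$, and two pivots at 1 return with $j=3$. The five corners cost nine models.

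### 4.2 Searching a column

Now let $O(s)$ words be available, for an integer $s\ge1$. We will take for $R$ a sample containing about one in $s$ points of $P$. This reduces the number of corners, but a column search must then pass over unsampled points, and there may be too many of them to store. This subsection overcomes that difficulty.

Fix $l$, put $J=\{1,\dots,d\}\setminus\{l\}$, and fix bounds $u_j$ for $j\in J$. The *column* is

$$Q=\{y\in P:y_j<u_j\text{ for all }j\in J\}.$$

Its points are ordered from low to high by their $l$th coordinate. Given a threshold $\tau$, a point of $Q$ is *old* if $y_l\le\tau$, and *new* otherwise. The *targets* are the $s$ lowest new points, or all new points if there are fewer than $s$. We want to find the targets without a record of the old points.

A *box* is a pair $(a,b)$ with $0\le a_j\le b_j\le u_j$ for $j\in J$, $a_l=0$ and $b_l=K$. It contains $y$ if $a\le y<b$. To *probe* a box, start with $W=\emptyset$, and repeatedly solve $\mathbf E_l(a,b,W)$ and add the resulting point to $W$. Stop when the model is infeasible or $|W|=2ds$.

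Each point is excluded by its own cut. Hence a probe returns distinct points of $Q$ in increasing order, although they need not lie in the box. The probe *succeeds* if it ends with an infeasible model or if $W$ contains at least $s$ new points. Otherwise it *fails*.

**Lemma 6** *A successful probe returns every target in its box. After a failed probe, one can determine from $W$ an index $j\in J$ and a value $\beta$ such that each of $[a_j,\beta)$ and $[\beta,b_j)$ contains the $j$th coordinates of at least $s$ old points.*

*Proof* Suppose that $y\in Q$ lies in the box and is not returned. Since $y\vee a=y$ and $y$ is minimal, it satisfies all the cuts. So no model is infeasible, and $y$ is higher than every point of $W$. If the probe succeeds, $s$ of these points are new, and $y$ is not a target.

Now suppose that the probe fails. Every $z\in W$ except possibly the last has $z_j>a_j$ for some $j\in J$, since otherwise the next point $y$ would satisfy $z\le y\vee a$. At most $s-1$ points of $W$ are new. Thus at least $(2d-1)s$ old points have such an index, and some $j\in J$ serves for at least $2s$ of them. Their $j$th coordinates are distinct and lie between $a_j$ and $b_j$. Let $\beta$ be the $(s+1)$st smallest. □

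Splitting boxes recursively would require a stack. The next procedure holds only one box. To *reset* a coordinate $i$ means to set $(a_i,b_i)=(0,u_i)$.

**Procedure NEXT**

**Step-0** Reset every $i\in J$ and create an empty buffer.

**Step-1** Probe $(a,b)$. If the probe succeeds, go to Step-2. Otherwise take $j$ and $\beta$ from Lemma 6, set $b_j=\beta$, reset all $i\in J$ with $i>j$, and repeat Step-1.

**Step-2** Add the new points of $W$ to the buffer, keeping only the $s$ lowest distinct points. If $b_j=u_j$ for all $j\in J$, return the buffer.

**Step-3** Let $j\in J$ be the largest index with $b_j<u_j$. Replace $(a_j,b_j)$ by $(b_j,u_j)$, reset all $i\in J$ with $i>j$, and go to Step-1.

**Lemma 7** *If there are $\nu$ old points, NEXT returns the targets after at most $(1+\nu/s)^{2d-2}$ probes. It uses $O(s)$ words.*

*Proof* Let $\kappa_j(\alpha)$ be the number of old points with $j$th coordinate below $\alpha$, divided by $s$ and rounded down. Form a vector by listing the pairs $(\kappa_j(a_j),-\kappa_j(b_j))$ in increasing order of $j\in J$. We claim that every change of box increases this vector lexicographically.

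A change with index $j$ leaves the earlier pairs unchanged. In Step-1, it keeps $a_j$ and decreases $\kappa_j(b_j)$, by Lemma 6. In Step-3, we have $b_j<u_j$, so the pair $(a_j,b_j)$ was last modified by a failure with index $j$. The interval $[a_j,b_j)$ therefore contains at least $s$ coordinates of old points, and $\kappa_j(a_j)$ increases. This proves the claim. The vector has $2d-2$ entries, each with at most $1+\nu/s$ possible values, which bounds the number of probes.

For correctness, say that $y\in Q$ is *behind* a box if it is not in the box and the smallest $i\in J$ with $y_i\notin[a_i,b_i)$ has $y_i<a_i$. We show by induction that every point behind the current box lies in an earlier box whose probe succeeded. Initially no point is behind the box.

Let $y$ be behind the box after a change with index $j$, and let $i$ be as in the definition. The later coordinates have been reset, so $i\le j$. If $i<j$, or if the change was made in Step-1, then $y$ was behind the previous box as well. Otherwise $i=j$ and the change was made in Step-3. Let $b$ be the previous upper vertex. Then $y_h<b_h$ for $h\in J$ with $h\le j$, and $y_h<u_h=b_h$ for $h\in J$ with $h>j$. So $y$ was either behind the previous box or inside it, and the probe of that box succeeded. This completes the induction.

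The last box has $b_j=u_j$ for all $j\in J$, so every point of $Q$ is inside or behind it. By Lemma 6, every target enters the buffer, and no target is ever displaced. The procedure stores only the bounds, $\tau$, one box, $W$ and the buffer. □

Suppose that membership of a given point of $P$ in $R$ can be tested without the solver. A column search then starts with $\tau=-1$ and calls NEXT. If the result contains a point of $R$, the lowest such point is the minimizer. If it contains none and has fewer than $s$ points, the minimum is $K$. In the remaining case, we raise $\tau$ to the $l$th coordinate of the highest point of the result and call NEXT again.

Let $u$ be the corner produced by this search. The points of the column below the minimizer, or all its points if there is no minimizer, form exactly the set $B(u)$. Each of them is returned by the solver. The calls have $\nu=0,s,2s,\dots$, always with $\nu\le|B(u)|$. By Lemma 7, the search takes at most

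$$\big(1+|B(u)|/s\big)^{2d-1}\tag{4}$$

probes.

### 4.3 Choosing the sample

Assume that $s\le K$. Take a prime $q$ with $K<q\le2K$, and a uniformly random polynomial $H$ of degree less than $7d$ over the integers modulo $q$. With residues in $\{0,\dots,q-1\}$, define

$$R=\{y\in P:H(y_1)<\lceil q/s\rceil\}.\tag{5}$$

Storing $H$ takes $O(1)$ words. Each point is sampled with the same probability $\theta\in[1/s,2/s]$. By (1) and polynomial interpolation, any $7d$ of these events are independent.

**Lemma 8** *The sample (5) satisfies*

$$\mathbb E\sum_{u\in U(R)}\big(1+|B(u)|/s\big)^{2d-1}=O\big((1+N/s)^r\big).$$

*Proof* For $\lambda\ge2$, let $R'$ contain each point of $P$ independently with probability $1/\lambda$. A candidate with $|B(u)|\le\lambda$ is a corner of $R'$ with probability

$$\lambda^{-|D(u)|}(1-1/\lambda)^{|B(u)|}\ge\lambda^{-|D(u)|}/4.$$

Summing over these candidates, and using (2) and the moments of the binomial distribution, we get

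$$\sum_{u:\,|B(u)|\le\lambda}\lambda^{-|D(u)|}\le4\,\mathbb E|U(R')|=O\big((1+N/\lambda)^r\big).\tag{6}$$

Now fix a candidate $u$ and condition on $D(u)\subseteq R$. Any $6d$ points of $B(u)$ are still sampled independently with probability $\theta$. Hence $|B(u)\cap R|$ has the same central moment of order $6d$ as a binomial variable with mean $\mu=\theta|B(u)|$. For $\mu\ge1$, this moment is $O(\mu^{3d})$, so Markov's inequality bounds the conditional probability of $B(u)\cap R=\emptyset$ by $O(\mu^{-3d})$. Using the trivial bound when $\mu<1$, we obtain

$$\Pr[u\in U(R)]=O\Big(s^{-|D(u)|}\big(1+|B(u)|/s\big)^{-3d}\Big).$$

For $i\ge0$, consider the candidates with $2^i\le1+|B(u)|/s<2^{i+1}$, and put $\lambda=2^{i+1}s$. They satisfy $|B(u)|\le\lambda$ and $s^{-|D(u)|}\le2^{(i+1)d}\lambda^{-|D(u)|}$. By (6), their contribution to the expectation is

$$O\big(2^{-i(d+1)}\,2^{(i+1)d}(1+N/s)^r\big)=O\big(2^{-i}(1+N/s)^r\big).$$

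Summing over $i$ proves the lemma. □

**Theorem 2** *Fix $p\ge3$. For every integer $s\ge1$, there is a randomized algorithm that always returns the nadir point, uses $O(s)$ words, and solves $O(N+N^r/s^{r-1})$ models in expectation. Each model has fewer than $2(p-1)s$ cuts, and $N$ need not be known.*

*Proof* If $s>K$, replace $s$ by $K$. Since $N\le K$, this does not affect the order of the bound. Run CTA with the sample (5) and the column search of Sect. 4.2. The memory bound follows from Lemma 7.

For every $H$ and every corner $u$, the solver returns all points of $B(u)$ during the search that produces $u$. By Lemma 4, it has by then also returned all points of $D(u)$. Lemmas 3 and 5 show that all of $P$ is returned, so the output is correct by Lemmas 1 and 2.

Each corner is produced at most $d$ times. By (4) and Lemma 8, the expected number of probes is $O((1+N/s)^r)$. A probe solves at most $\min\{2ds,N+1\}$ models. The product is $O(N^r/s^{r-1})$ for $s\le N$, and $O(N)$ otherwise. Treating the $p$ components in turn changes only the constants. □

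## 5 A matching lower bound

**Theorem 3** *Fix $p\ge3$ and $\delta>0$. There are $c_0>0$ and $N_0$ such that the following holds for all integers $N\ge N_0$, $M\ge N^{1+\delta}$ and $s\ge1$. Consider the instances with $f(x)=x$, $\mathcal X\subseteq\{0,\dots,M-1\}^p$ and at most $N$ nondominated points. Suppose that an algorithm with $s$ words outputs $y_p^{nad}$ with probability at least $2/3$ on each of them, however the solver breaks ties. Then its worst-case expected number of models on these instances is at least*

$$c_0\left(N+N^r/s^{r-1}\right).$$

We randomize the product of planar staircases, which is the standard example showing that (2) is tight (see [13]). An algorithm must rule out a hidden solution at each of about $N^r$ positions. We show that $s$ consecutive models can rule out only $O(s^r)$ of them.

Put $m=\lfloor(N-1)/r\rfloor-1$, $L=\lfloor(M-2)/m\rfloor$ and $\gamma=\delta/(2+2\delta)$. Since $M/N\ge M^{2\gamma}$, we have $L\ge M^\gamma$ when $N_0$ is large. The set

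$$\Lambda=\{(v,\ mL+1-v):v=1,\dots,mL\}$$

consists of mutually incomparable points of $\{1,\dots,M-2\}^2$. Divide it into $m$ runs of $L$ consecutive points. For $h=1,\dots,r$, form $C_h$ by choosing one point from each run. All choices are uniform and independent. With $\Gamma=\{0,\dots,M-1\}^p$ and $\pi_h(y)=(y_{2h-1},y_{2h})$, define

$$\begin{aligned}\mathcal X_0&=\{y\in\Gamma:\text{ for some }h,\text{ no }c\in C_h\text{ satisfies }\pi_h(y)\le c\},\\ Z&=\{z\in\Gamma:\ \pi_h(z)\in C_h\text{ for all }h,\ \ z_j=0\text{ for }2r<j<p,\ \ z_p=M-1\}.\end{aligned}$$

Thus $|Z|=m^r$. For $z\in Z$, put $\mathcal X_z=\mathcal X_0\cup\{z\}$.

**Lemma 9** *Each of these instances has at most $N$ nondominated points. The value $y_p^{nad}$ is $0$ for $\mathcal X_0$ and $M-1$ for every $\mathcal X_z$.*

*Proof* The points of $\{0,\dots,M-1\}^2$ that are not $\le$ any point of $C_h$ form a set with $m+1$ minimal elements. A minimal point of $\mathcal X_0$ has one of these elements in one coordinate pair, and zeros elsewhere. So there are at most $r(m+1)\le N-1$ minimal points, all with last coordinate zero. The set $\mathcal X_0$ is closed upward in $\Gamma$ and does not contain $z$. Hence $z$ is nondominated in $\mathcal X_z$, and it is the only additional nondominated point. □

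**Lemma 10** *Let $\mathcal S$ be a family of at most $M^w$ subsets of $\Gamma$, fixed before the sets $C_h$ are drawn. With probability at least $1-r/M$, every $S\in\mathcal S$ that is disjoint from $\mathcal X_0$ satisfies*

$$|S\cap Z|\le\big((w+1)/\gamma\big)^r.$$

*Proof* If $S\cap\mathcal X_0=\emptyset$, every point of $\pi_h(S)$ is $\le$ some point of $C_h$. Since the points of $\Lambda$ are incomparable, this gives $\pi_h(S)\cap\Lambda\subseteq C_h$.

A fixed subset of $\Lambda$ with $k$ elements lies in $C_h$ with probability at most $L^{-k}$. For $k>(w+1)/\gamma$, this is at most $M^{-w-1}$. Take a union bound over $S$ and $h$. With probability at least $1-r/M$, every $S\in\mathcal S$ disjoint from $\mathcal X_0$ has $|\pi_h(S)\cap\Lambda|\le(w+1)/\gamma$ for all $h$. The claim follows because a point of $Z$ is determined by its $r$ projections. □

*Proof of Theorem 3* Let the solver order $F\cap\Gamma$ by $\phi$, breaking ties lexicographically, and return the first feasible point. A call *clears* the points that precede its answer, or all of $F\cap\Gamma$ if the model is infeasible. The cleared set is determined by the model and the answer, and it contains no feasible point. Adding a point that is not cleared to the feasible set does not change the answer.

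Let $T$ be the algorithm's worst-case expected number of models. Draw the seed $\omega$, the sets $C_h$, and a uniform point $z\in Z$. With probability at least $1/3$, the algorithm with seed $\omega$ is correct on both $\mathcal X_0$ and $\mathcal X_z$. By Lemma 9 the two runs then differ, so the run on $\mathcal X_0$ clears $z$. In particular, $T\ge1/3$.

We may assume that $T\le N^r$, as otherwise the theorem holds. Put $T'=\lceil12T\rceil$. For large $N_0$, we have $T'\le15T\le M^{r+1}$ and $r/M\le1/12$. By Markov's inequality, the run on $\mathcal X_0$ solves more than $T'$ models with probability at most $1/12$.

Let $t=\min\{s,T'\}$. Divide the first $T'$ steps into at most $2T'/t$ stretches of at most $t$ consecutive steps. For fixed $\omega$, the set of points cleared during a stretch is determined by three items:

- The position of the stretch, with at most $M^{r+1}$ possibilities.
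- The state at its start, with at most $M^t$ possibilities. Indeed, if $t<s$, there is only one stretch, and it starts in the initial state.
- The solver's answers, with at most $(M^p+1)^t$ possibilities.

This set therefore belongs to a family of at most $M^{3pt}$ sets, which depends on $\omega$ but not on the $C_h$. By Lemma 10, except with probability $1/12$, every stretch of the run on $\mathcal X_0$ clears at most $(4pt/\gamma)^r$ points of $Z$.

Given $\omega$ and the $C_h$, this run is fixed and $z$ is uniform on $Z$. Consequently,

$$\frac13-\frac1{12}-\frac1{12}\le\frac{2T'}{t}\cdot\frac{(4pt/\gamma)^r}{m^r}.$$

Hence $T't^{r-1}\ge c_1N^r$, where $c_1>0$ depends only on $p$ and $\delta$. From $t\le s$ we get $T'\ge c_1N^r/s^{r-1}$, and from $t\le T'$ we get $T'\ge c_1^{1/r}N$. Since $T'\le15T$, the theorem follows. □

**Remark 1** The proof uses only that the algorithm distinguishes $\mathcal X_0$ from $\mathcal X_z$. The same bound therefore holds for approximating $y_p^{nad}$ with additive error below $(M-1)/2$.

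It also holds for deciding whether the payoff table estimate of $y_p^{nad}$ is exact, where the table is built from lexicographic optima as in [14]. To see this, fix any order of the objectives, and let $j$ be the first index in that order with $z_j>0$. Some minimal point of $\mathcal X_0$ is zero in coordinate $j$ and wherever $z$ is zero. So $z$ is never a lexicographic optimum, and the estimate is $0$ on $\mathcal X_0$ and on every $\mathcal X_z$.

## 6 Conclusion

We studied how the number of models needed to compute the nadir point depends on memory. For fixed $p$, an objective range $M\ge N^{1+\delta}$, and $s$ at least a constant depending on $p$, Theorems 2 and 3 give the worst-case expected number as $\Theta(N+N^r/s^{r-1})$. At one end, the list of local upper bounds can be dropped at a cost of less than a factor of two in models. At the other end, for five or more objectives, memory proportional to $N$ is necessary for a linear number of models.

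These results count solver calls, and we make no claim about running times. The cuts and the large coefficients of $g$ may make individual models harder. The lower bound does not apply to methods that inspect a description of the feasible set. It remains open whether the full trade-off can be attained deterministically for $p\ge5$.
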